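# The Price of Certifying Finite-Search Guarantees: Exact Exponents Under Noisy Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-$K$ selection by an evaluator with Gaussian error of variance $v$ overstates quality by at most about $\sqrt{2v\log K}$. We determine how many noisy labels are needed to certify this bound when the Gaussian tail cannot be taken on trust. With two quality anchors of noise variance $\tau^2$, certificates built from score–anchor residuals need exactly $K^{\theta\coth\theta+o(1)}$ labeled candidates, where $\cosh\theta=1+\tau^2/(2v)$. This exponent exceeds the one given by sparse-mixture detection at every noise level, and it diverges as the evaluator improves. For every audit size $K^\alpha$ with $\alpha>1$, we find the best certifiable overstatement and regret, including the leading constant. A single finite-sample-valid procedure attains these constants without knowing the error or noise distribution. We also solve the problem for auditors who use the scores themselves. Nearly linear audits then suffice for overstatement, whereas the exponent for regret remains unbounded.

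## 1 Introduction

Searching over many responses exposes the rare errors of a learned evaluator. Afrin and Shihab (2026) quantify this effect for judge ensembles. If the ensemble error is sub-Gaussian with parameter $v$, they bound the expected overstatement of the selected response by $\sqrt{2v\log K}$ and its expected regret by twice that amount. Since a variance estimate does not establish a sub-Gaussian tail, they also give a Bernstein certificate based on two noisy quality anchors. That certificate is uninformative in their real-task audit. Its closed-form radius also contains a term proportional to the score range times $\log K$, which additional data cannot reduce.

This paper asks how far any replacement can go. We consider the favorable case in which the evaluator and anchors really are Gaussian, but require the certificate to remain valid when the evaluator is not. With exact labels, roughly $K$ observations reveal the events that a search over $K$ candidates can reach. With noisy anchors, the number needed to recover the Gaussian bounds from residuals becomes

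$$
m=K^{\theta\coth\theta+o(1)},\qquad \cosh\theta=1+\frac{\tau^2}{2v}.\tag{1}
$$

A rare large error alone does not explain this cost, since it can be detected with at most about $K^2$ observations. Our lower bound combines the rare error with a small oscillation in the distribution of ordinary errors. The two changes almost cancel once anchor noise is added. A matching upper bound shows that no other distribution conceals its tail better at the exponential scale.

Our contribution has three parts. We compute the exact exponent of the tail mass that Gaussian noise can hide. We convert it into optimal certificates for overstatement and regret, both for residual data and for complete audit records. Finally, we show that a panel of $J$ independent judges, audited through $K^\alpha$ residuals with $\alpha\ge2$, has a certifiable effective size of order only $J^{1-2/\alpha}\log J$.

## 2 Related Work

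Afrin and Shihab (2026) introduce the two-anchor certificate but give no lower bound on audit size. Sarkar and Baichoo (2026) determine, up to logarithms, the cost of certifying best-of-$K$ accuracy curves from observed binary correctness. Viola (2026) derives worst-case regret from agreement statistics. In our problem quality is never observed, and regret depends on its extreme values among candidates that the evaluator rejects.

The closest sharp statistical results are the sparse-mixture boundaries of Ingster (1997), Donoho and Jin (2004), and Cai et al. (2011). They hold the bulk distribution fixed. The last two branches of our exponent (3) are the boundary of Cai et al. in different coordinates. Our additions are the second branch, the threshold (1), and an upper bound that holds for an arbitrary bulk.

Gaussian deconvolution has logarithmic rates over ordinary smoothness classes (Fan, 1991). Near a Gaussian signal, Wager (2015) shows that information decays geometrically along Hermite directions, and Polyanskiy and Wu (2021) use rescaled Hermite functions for empirical Bayes lower bounds. Wu and Verdú (2010) use Gauss quadrature to obtain discrete signals with nearly Gaussian noisy outputs. Stability versions of Cramér's theorem control global distances to normality (Bobkov et al., 2015). None of these results gives the exponent of a polynomially small latent tail.

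Several of our tools are borrowed. Reduction to a Hellinger modulus follows Donoho and Liu (1991), and Polyanskiy et al. (2017) evaluate a related modulus by complex analysis. Optimizing over a confidence set of latent distributions follows Brennan et al. (2020) and Ignatiadis and Wager (2022). Learning the noise from differences of replicates is standard (Delaigle et al., 2008).

## 3 Setup

Fix a prompt. A candidate has ensemble score $R$, target quality $q$, and error $Z=R-q$. The law $P$ of $(R,q)$ is arbitrary. Search draws $K$ independent candidates and selects the first index $k_R$ that maximizes $R_k$. The two losses are

$$
\mathrm{Over}=Z_{k_R},\qquad \mathrm{Reg}=\max_{k\le K}q_k-q_{k_R}.
$$

An audit observes $m$ further independent records $(R,\tilde q^{(1)},\tilde q^{(2)})$, where $\tilde q^{(\ell)}=q+\eta_\ell$.

**Assumption 1 (Anchor errors).** The pair $(\eta_1,\eta_2)$ is independent of $(R,q)$. The variables $(\eta_1+\eta_2)/2$ and $(\eta_1-\eta_2)/2$ have the same unknown law $\nu$.

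The second condition holds whenever the anchor errors are independent and $\eta_2$ is symmetric.

Fix $\delta\in(0,1)$. A *certificate* for a loss is a statistic $\widehat B$ of the audit that bounds the loss with probability at least $1-\delta$, jointly over audit and search, in every model satisfying Assumption 1. It is a *residual certificate* if it uses only the differences $R-\tilde q^{(\ell)}$. The statistic of Afrin and Shihab has this form.

We evaluate certificates at a *Gaussian model*, in which $(R,q)$ is a centered nondegenerate Gaussian vector and the anchor errors are independent $\mathcal N(0,\tau^2)$ variables with $\tau>0$. Throughout,

$$
K\to\infty,\qquad L=\log K,\qquad \Lambda=\sqrt{2L},\qquad m=\lceil K^\alpha\rceil .
$$

We call $C$ the *optimal constant* for a class of certificates at such a model if both of the following hold:

- Some certificate in the class satisfies $\mathbb P(\widehat B\le C'\Lambda)\to1$ for every $C'>C$.
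- Every certificate in the class satisfies $\liminf\mathbb P(\widehat B\ge C'\Lambda)\ge1-\delta$ for every $C'<C$.

We write $A\lesssim B$ for $A\le K^{o(1)}B$. Let $\gamma_\sigma=\mathcal N(0,\sigma^2)$ and $\gamma=\gamma_1$. For finite measures, define

$$
H^2(Q,Q')=\int\big(\sqrt{dQ}-\sqrt{dQ'}\big)^2,\qquad
d(Q,Q')=\sup_E\big|\sqrt{Q(E)}-\sqrt{Q'(E)}\big|.
$$

On the line, $E$ ranges over intervals, including unbounded ones. In the plane, it ranges over the sets $\{(x,y):x\in I,\ y-bx\in I'\}$ with intervals $I,I'$ and $b\in\mathbb R$. The reverse triangle inequality gives $d\le H$.

## 4 Certification Under Finite Search

### 4.1 How much tail the noise can hide

For a noise level $\sigma>0$, define $\theta>0$ and three derived quantities by

$$
\cosh\theta=1+\sigma^2,\qquad r=\frac1{\cosh\theta},\qquad s=\tanh\theta,\qquad \kappa=\theta\coth\theta .
$$

For $t=a\cosh\omega$ with $a>0$ and $\omega\ge0$, let

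$$
\Psi(a,t)=t^2-\frac{a^2}{s}\,(\sinh\omega\cosh\omega-\omega).\tag{2}
$$

Given $\alpha>0$, put $a=\sqrt{\alpha/\kappa}$, $t_1=a\cosh(\theta/2)$, $t_3=\sqrt{\alpha/r}$, and $t_2=(1+r)t_3/2$. The tail exponent is

$$
\beta(\alpha,t)=
\begin{cases}
t^2, & 0\le t\le a,\\
\Psi(a,t), & a\le t\le t_1,\\
\alpha/2+t^2/(2+\sigma^2), & t_1\le t\le t_2,\\
\alpha-(t_3-t)_+^2/\sigma^2, & t\ge t_2.
\end{cases}\tag{3}
$$

**Lemma 2 (Shape of the exponent).** We have $\kappa>2/(1+r)$ and $a<t_1<t_2<t_3$. The function $\beta$ is continuous and increases strictly from $0$ to $\alpha$ as $t$ ranges over $[0,t_3]$. Moreover, $\beta(\alpha,t)<t^2$ for $t>a$.

For $0\le\lambda<\alpha$, let $T(\alpha,\lambda)$ be the unique solution $t$ of $\beta(\alpha,t)=\lambda$. By the lemma, $T$ is continuous and

$$
T(\alpha,\lambda)\ge\sqrt\lambda,\quad\text{with equality if and only if }\alpha\ge\kappa\lambda.\tag{4}
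$$

**Theorem 3 (Hidden tail mass).** Fix $\sigma,\alpha,t>0$.

(a) If finite measures $\mu_K$ satisfy $d(\mu_K*\gamma_\sigma,\gamma*\gamma_\sigma)\lesssim K^{-\alpha/2}$, then
$$\mu_K\{|x|\ge t\Lambda\}\lesssim K^{-\beta(\alpha,t)}.$$

(b) There are probability measures $\mu_K$ with $H(\mu_K*\gamma_\sigma,\gamma*\gamma_\sigma)\lesssim K^{-\alpha/2}$ and
$$\mu_K\{x\ge t\Lambda\}\gtrsim K^{-\beta(\alpha,t)}.$$

Thus $m$ noisy observations can confirm the Gaussian tail exponent out to $\sqrt{2\log m/\kappa}$ standard deviations, and no further. All proofs are in Appendix A.

### 4.2 A certificate without a tail assumption

The sets defining $d$ have finite VC dimension. The relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) and Sauer's lemma therefore provide an absolute constant $C_0$ with the following property. For every law $Q$, its empirical law $\widehat Q$ from $m$ observations satisfies

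$$
\mathbb P\{d(\widehat Q,Q)>\varepsilon_m\}\le\frac{\delta}{4m},\qquad \varepsilon_m=C_0\sqrt{\frac{\log(2m/\delta)}{m}}.\tag{5}
$$

Let $\bar q$ be the average of the anchors. Let $\widehat Q$ be the empirical law of $(R,\bar q)$, and let $\widehat\nu$ be that of $(\tilde q^{(1)}-\tilde q^{(2)})/2$. Retain every pair $(P,\nu)$ for which

$$
d(\nu,\widehat\nu)\le\varepsilon_m,\qquad d(P*\nu,\widehat Q)\le\varepsilon_m,\tag{6}
$$

where convolution acts on the second coordinate. Report the supremum of the $(1-\delta/2)$-quantile of the loss over retained pairs, or $+\infty$ if none is retained. The residual version replaces the second condition by the corresponding condition on the law of $\bar q-R$.

By (5), the true pair is retained with probability at least $1-\delta/(2m)$. Both versions are therefore certificates for every $m$ and $K$. They attain all the optimal constants below.

### 4.3 What residuals can certify

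**Theorem 4 (Optimal residual certificates).** At a Gaussian model, let $v=\operatorname{Var}(Z)$ and $\sigma^2=\tau^2/(2v)$. For every $\alpha>1$, the optimal constants for residual certificates are

$$
\sqrt v\,T(\alpha,1)\ \text{ for overstatement},\qquad 2\sqrt v\,T(\alpha,1)\ \text{ for regret}.
$$

In particular, the radii $\sqrt{2v\log K}$ and $2\sqrt{2v\log K}$ are attainable to first order if and only if $\alpha\ge\theta\coth\theta$.

Inverting (3) makes the trade-off explicit:

$$
T(\alpha,1)=
\begin{cases}
\sqrt{\alpha(1+\sigma^2)}-\sigma\sqrt{\alpha-1}, & 1<\alpha\le\frac4{3+r},\\[2pt]
\sqrt{(2+\sigma^2)(1-\alpha/2)}, & \frac4{3+r}\le\alpha\le\frac{2\kappa}{1+\kappa},\\[2pt]
\sqrt{\alpha/\kappa}\,\cosh\omega, & \frac{2\kappa}{1+\kappa}\le\alpha\le\kappa,\\[2pt]
1, & \alpha\ge\kappa.
\end{cases}\tag{7}
$$

In the third line, $\omega\in[0,\theta/2]$ solves

$$
\cosh^2\omega-\coth\theta\,(\sinh\omega\cosh\omega-\omega)=\kappa/\alpha.\tag{8}
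$$

As $\alpha\downarrow1$, the overstatement radius tends to $\sqrt{2(v+\tau^2/2)\log K}$. A nearly linear audit must therefore charge all of the averaged anchor noise to the evaluator, even though the two-anchor covariance estimates $v$ consistently.

### 4.4 The return on a larger panel

Averaging $J$ independent judges divides the error variance by $J$. It also makes the remaining error harder to see through the anchors.

**Corollary 5 (Certifiable ensemble size).** Fix $\tau$, $v_1$, and $\alpha>1$. Let $C_J$ be the overstatement constant of Theorem 4 for $v=v_1/J$. As $J\to\infty$, $C_J$ has a positive limit if $\alpha<2$, while

$$
C_J^2=\Theta\!\left(\frac{1}{J^{1-2/\alpha}\log J}\right)\qquad\text{if }\alpha\ge2.
$$

No fixed polynomial budget of residuals certifies the rate $1/J$. Below the quadratic budget, the certified benefit of adding judges saturates even when their errors are independent.

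### 4.5 When the auditor also uses the scores

A complete record reveals how error varies with score. Write the Gaussian model as

$$
R=\sigma_RW,\qquad q=\sigma_q\big(cW+\sqrt{1-c^2}\,\zeta\big),\tag{9}
$$

where $W,\zeta$ are independent standard normal variables, and suppose $0\le c<1$. Then $\mathrm{Over}/\Lambda\to\sigma_R-c\sigma_q$ and $\mathrm{Reg}/\Lambda\to\sigma_q(1-c)$ in probability.

**Theorem 6 (Optimal unrestricted certificates).** Define $\kappa$ and $T$ using $\sigma^2=\tau^2/[2\sigma_q^2(1-c^2)]$. For every $\alpha>1$, the optimal constant over all certificates is $\sigma_R-c\sigma_q$ for overstatement. For regret it is $\sigma_q(M(\alpha)-c)$, where

$$
M(\alpha)=\max_{0\le u\le1}\Big\{c\sqrt u+\sqrt{1-c^2}\;T(\alpha-u,1-u)\Big\}.\tag{10}
$$

The regret constant equals its true value if $\alpha\ge\kappa$. It is strictly larger if $\alpha<c^2+(1-c^2)\kappa$.

The variable $u$ indexes a band of scores with probability about $K^{-u}$. The audit has $K^{\alpha-u}$ observations in that band, and the search has $K^{1-u}$ chances to find an excellent response there. Overstatement involves only the top band, whereas regret involves all of them.

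Choosing which candidates to label does not remove the obstruction.

**Corollary 7 (Targeted labeling).** Suppose the auditor may score arbitrarily many candidates and adaptively choose $\lceil K^\alpha\rceil$ distinct ones to send to the anchors. If $1<\alpha<(1-c^2)\kappa$, no such certificate attains the true regret constant.

For any fixed Gaussian evaluator, $(1-c^2)\kappa\to\infty$ as $\tau\to\infty$.

## 5 Numerical Illustration

The table evaluates the formulas for residual certificates. Its second column is the necessary exponent obtained from a rare error added to an unchanged Gaussian bulk. The ratio $1.6$ corresponds to $v=0.625$ and $\tau^2=1$ in the synthetic anchor experiment of Afrin and Shihab (2026).

| $\tau^2/v$ | Fixed-bulk exponent $2/(1+r)$ | Exact exponent $\theta\coth\theta$ | Radius inflation as $\alpha\downarrow1$ |
|---|---|---|---|
| 1 | 1.20 | 1.29 | 1.22 |
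| 1.6 | 1.29 | 1.43 | 1.34 |
| 10 | 1.71 | 2.51 | 2.45 |
| 100 | 1.96 | 4.63 | 7.14 |

## 6 Conclusion and Implications

Two anchors can support the Gaussian finite-search guarantee without a tail assumption. The required audit is polynomial in the search budget, with an exponent set by the ratio of anchor noise to evaluator error. Reducing anchor noise lowers this exponent. Enlarging the ensemble while keeping the anchors fixed raises it, so the two should be improved together.

## Limitations

The constants are first-order limits at fixed $\delta$, and Corollary 5 takes $K\to\infty$ before $J\to\infty$. We do not claim that the certificate is numerically tight at small $K$ or efficient to compute. Optimality is established only at Gaussian models. The upper bounds concern one prompt and independent candidates, and Assumption 1 requires more independence than the cross-orthogonality used by Afrin and Shihab. The lower bounds already hold when the anchor errors are known to be independent Gaussians of known variance.

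## Ethics Statement

This work is theoretical and uses no data. Its constructions describe evaluator failures that an undersized audit would miss.

## Appendix A: Proofs

### Proof of Lemma 2

The inequality $\theta>2\tanh(\theta/2)$ is equivalent to $\kappa>2/(1+r)$. Since $\cosh^2(\theta/2)=(1+r)/(2r)$, it is also equivalent to $t_1<t_2$. The other orderings are immediate.

Substituting $\omega=\theta/2$ in (2) gives, for every $a'>0$,

$$
\Psi(a',t)=\frac{\kappa a'^2}{2}+\frac{t^2}{2+\sigma^2}\qquad\text{when }t=a'\cosh(\theta/2).\tag{11}
$$

This proves continuity at $t_1$, and continuity at $a$ is clear. At $t_2$, both adjacent branches have value $\alpha(3+r)/4$ and derivative $\sqrt{r\alpha}$.

On the second branch,
$$\partial_t\Psi=2a(\cosh\omega-\coth\theta\sinh\omega),$$
which lies in $(0,2t)$ for $0<\omega\le\theta/2$. The derivative also lies in $(0,2t)$ on the third branch. On the fourth it decreases, reaching zero at $t_3$. The remaining claims follow. ∎

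### Proof of Theorem 3(a)

Write $\mu=\mu_K$, and set

$$
\varepsilon=K^{-\alpha/2},\qquad x_*=t_2\Lambda,\qquad y_*=t_3\Lambda,\qquad \psi(u)=\frac{u_+^2}{2\sigma^2}.
$$

Then $e^{-ry_*^2/4}=\varepsilon$. For $y\ge0$, let $S_\mu(y)=(\mu*\gamma_\sigma)\{|\cdot|>y\}$. Let $G$ denote a standard normal variable. All estimates below are uniform in $x$ and $y$.

**Step 1: the far tail.** We have $S_\gamma(y)\le e^{-ry^2/2}$. Applying the hypothesis to two rays gives

$$
|S_\mu(y)-S_\gamma(y)|\lesssim\varepsilon e^{-ry^2/4}+\varepsilon^2.\tag{12}
$$

In particular, $S_\mu(y_*)\lesssim\varepsilon^2$. Mills' bound gives $\mathbb P(|x+\sigma G|>y_*)\gtrsim e^{-\psi(y_*-|x|)}$, so

$$
\int e^{-\psi(y_*-|x|)}\,d\mu(x)\lesssim\varepsilon^2.\tag{13}
$$

The integrand is nondecreasing in $|x|$. Markov's inequality now proves (a) for $t\ge t_2$.

**Step 2: truncation.** Let $\mu'$ be the restriction of $\mu$ to $[-x_*,x_*]$. By convexity of $\psi$, the inequality

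$$
\psi(y_*-|x|)-\psi(y-|x|)\le\psi(y_*-x_*)-\psi(y-x_*)
$$

holds when $y\le y_*$ and $|x|\ge x_*$, and also when $y\ge y_*$ and $|x|\le x_*$. Combine this with (13) and the bound $\mathbb P(|x+\sigma G|>y)\le2e^{-\psi(y-|x|)}$. It follows that $S_{\mu-\mu'}(y)$ for $y\le y_*$, and $S_{\mu'}(y)$ for $y\ge y_*$, are both

$$
\lesssim\varepsilon^2e^{\psi(y_*-x_*)-\psi(y-x_*)}.\tag{14}
$$

The function $ry^2/4-\psi(y-x_*)$ increases on $[0,x_*]$. Beyond $x_*$, its second derivative is $r/2-\sigma^{-2}\le-r/2$, and its first derivative vanishes at $y_*$. Hence the right side of (14), multiplied by $e^{ry^2/4}$, is at most $\varepsilon e^{-r(y-y_*)_+^2/4}$.

Put $\Delta=S_{\mu'}-S_\gamma$. Using (12) below $y_*$ and the bound on $S_\gamma$ above $y_*$, we conclude that

$$
|\Delta(y)|\,e^{ry^2/4}\lesssim\varepsilon\,e^{-r(y-y_*)_+^2/4}\qquad(y\ge0).\tag{15}
$$

**Step 3: Gaussians with complex variance.** For $\operatorname{Re}V>0$, define

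$$
\ell_V(x)=V^{-1/2}\exp\{(1-1/V)x^2/2\}.
$$

Then $\int\ell_V\,d\gamma=1$. For complex $b$ with $|b|<1$, put $g_b(y)=\ell_{1+b}(\sqrt r\,y)$. A Gaussian integral gives

$$
\mathbb E\,g_b(x+\sigma G)=\ell_{1+rb}(x).
$$

Since $\operatorname{Re}\frac b{1+b}<\frac12$, we have $|g_b'(y)|\le|1+b|^{-3/2}|y|e^{ry^2/4}$. The function $g_b$ is even, so Fubini's theorem and (15) yield

$$
\left|\int\ell_{1+rb}\,d\mu'-1\right|
=\left|g_b(0)\Delta(0)+\int_0^\infty g_b'(y)\Delta(y)\,dy\right|\lesssim\varepsilon.\tag{16}
$$

This is uniform for $b$ in compact subsets of the unit disc.

**Step 4: nonnegative test functions.** Let $h_j$ be the Hermite polynomials orthonormal under $\gamma$. We use two classical facts. Mehler's formula states that

$$
\sum_{j\ge0}w^jh_j(u)^2=(1-w^2)^{-1/2}\exp\frac{wu^2}{1+w}\qquad(|w|<1).
$$

The Plancherel–Rotach formula (Szegő, 1975, Theorem 8.22.9) implies that, for $u=\sqrt{4j+2}\cosh\omega$,

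$$
h_j(u)^2e^{-u^2/2}=\exp\{-j(\sinh2\omega-2\omega)+O(\log j)\},\tag{17}
$$

uniformly for $\omega$ in compact subsets of $(0,\infty)$.

Define the even nonnegative functions

$$
f_j(x)=s^{-1/2}h_j(x/\sqrt s)^2\exp\{(1-1/s)x^2/2\}.
$$

Mehler's formula becomes

$$
\sum_{j\ge0}w^jf_j(x)=\frac{\ell_{V(w)}(x)}{1-w},\qquad V(w)=s\,\frac{1+w}{1-w}.
$$

The Möbius map $V$ has real coefficients and satisfies $V(\pm e^{-\theta})=1\pm r$. It therefore maps the disc $|w|<e^{-\theta}$ onto the disc $|V-1|<r$.

Integrate the series against $\mu'$, which is permitted by nonnegativity of the $f_j$, and subtract $1/(1-w)$. For any fixed $\theta'>\theta$, (16) and Cauchy's estimate on $|w|=e^{-\theta'}$ give $|\int f_j\,d\mu'-1|\lesssim\varepsilon e^{j\theta'}$. Since $\theta'$ is arbitrary,

$$
\int f_j\,d\mu'\lesssim1+\varepsilon e^{j\theta}\qquad\text{whenever }j=O(L).\tag{18}
$$

**Step 5: choice of degree.** Fix $0<a'<z\le t_2$ and take $j=\lfloor a'^2L/(2s)\rfloor$. By (17), $f_j(z\Lambda)=K^{\Psi(a',z)+o(1)}$, locally uniformly in $z$. Also $e^{j\theta}=K^{\kappa a'^2/2+o(1)}$.

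For every $\epsilon>0$, Markov's inequality and (18) thus give a neighborhood $U$ of $z$, independent of $K$, such that

$$
\mu'\{|x|/\Lambda\in U\}\lesssim K^{-\Psi(a',z)+(\kappa a'^2-\alpha)_+/2+\epsilon}.
$$

Choose $a'$ as follows:

- If $z\le a$, take $a'$ sufficiently close to $z$.
- If $a<z\le t_1$, take $a'=a$.
- If $t_1<z\le t_2$, take $a'=z/\cosh(\theta/2)$ and use (11).

In each case the exponent is at most $-\beta(\alpha,z)+2\epsilon$. For $t<t_2$, cover $[t,t_2]$ by finitely many such neighborhoods and add the bound from Step 1 at $t_2$. Since $\beta$ is nondecreasing in its second argument and $\epsilon$ is arbitrary, (a) follows. ∎

### Proof of Theorem 3(b)

Keep the notation $\varepsilon,y_*$, and put $x_0=t\Lambda$. Let $\varphi_\sigma$ and $p_0$ be the densities of $\gamma_\sigma$ and $\gamma*\gamma_\sigma$. Write $\|g\|^2=\int|g|^2/p_0$, so that $H(p,p_0)\le\|p-p_0\|$ for every density $p$. Completing the square gives, for complex $z$,

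$$
\|\varphi_\sigma(\cdot-z)\|^2=\frac1s\exp\left\{\frac{(\operatorname{Re}z)^2}{\cosh\theta+1}+\frac{(\operatorname{Im}z)^2}{\cosh\theta-1}\right\}.\tag{19}
$$

**Case $t\le a$.** Take $\mu=\gamma$.

**Case $a<t<t_1$.** Set $n=\lceil\alpha L/\theta\rceil$ and $A=\sqrt{2sn}$. Then $A/\Lambda\to a$. For $z=A\cosh\omega$ with $\operatorname{Re}\omega>0$, define

$$
F(z)=\exp\{-z^2/2+n(\sinh\omega\cosh\omega-\omega)\}.
$$

The parameter $\omega$ is determined modulo $2\pi i$, and $n$ is an integer. Hence $F$ is holomorphic on $\mathbb C\setminus[-A,A]$. It is bounded near the cut, and its boundary values from above and below at $x=A\cos\phi$, $0<\phi<\pi$, are

$$
F_\pm(x)=e^{-x^2/2}\,e^{\mp in(\phi-\sin\phi\cos\phi)}.
$$

By (2), $F(x_0)=K^{-\Psi(a,t)+o(1)}$. Our perturbation is the real signed measure

$$
\xi(dx)=F(x_0)\,\delta_{x_0}(dx)-\mathbf 1_{\{|x|<A\}}\,\frac{e^{-x^2/2}\sin\{n(\phi-\sin\phi\cos\phi)\}}{\pi(x_0-x)}\,dx.\tag{20}
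$$

The atom is the rare error, and the second term conceals it. Since $x_0-A\to\infty$, the density of the second term is uniformly $o(1)$ times that of $\gamma$. Thus $\gamma+\xi$ is a positive measure for large $K$.

Let $\Gamma$ be the ellipse $z=A\cosh(\theta/2+i\phi)$, $0\le\phi\le2\pi$. For large $K$ it encloses both the cut and $x_0$. Shrinking it onto the cut and collecting the residue at $x_0$ gives

$$
(\xi*\varphi_\sigma)(y)=\frac1{2\pi i}\oint_\Gamma\frac{\varphi_\sigma(y-z)F(z)}{z-x_0}\,dz.\tag{21}
$$

On $\Gamma$, equation (19) gives $\|\varphi_\sigma(\cdot-z)\|=s^{-1/2}e^{A^2/4}$. Using $n=A^2/(2s)$, we also have

$$
\log|F(z)|=-\frac{A^2}4(1+\cosh\theta\cos2\phi)+\frac n2(\sinh\theta\cos2\phi-\theta)=-\frac{A^2}4-\frac{n\theta}2 .
$$

The length of $\Gamma$ and its distance from $x_0$ are both of order $\Lambda$. Minkowski's inequality applied to (21) therefore yields

$$
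\|\xi*\varphi_\sigma\|=O(e^{-n\theta/2})=O(\varepsilon).
$$

Cauchy–Schwarz then gives $|\xi(\mathbb R)|=O(\varepsilon)$. The probability measure $\mu=(\gamma+\xi)/(1+\xi(\mathbb R))$ has both required properties.

**Case $t\ge t_1$.** Here the usual sparse-mixture calculation suffices. Take $\mu=(1-p)\gamma+p\delta_{x_0}$ with $p=K^{-\beta(\alpha,t)}\le\varepsilon$. If $t\le t_2$, equation (19) gives $H^2\le\varepsilon^2/s$. If $t\ge t_3$, then $H^2\le2p=2\varepsilon^2$.

For $t_2<t<t_3$, the inequality $(\sqrt{1+u}-1)^2\le\min(u^2,|u|)$ for $u\ge-1$ gives

$$
H^2\le p^2+p^2\int_{-\infty}^{y_*}\frac{\varphi_\sigma(y-x_0)^2}{p_0(y)}\,dy+p\,\mathbb P(x_0+\sigma G>y_*).
$$

By definition, $p\,e^{-(y_*-x_0)^2/(2\sigma^2)}=\varepsilon^2$, which bounds the last term. The integrand in the middle term is proportional to a Gaussian density with fixed variance and mean $2x_0/(1+r)\ge y_*$. Its integral is thus at most a constant times its value at $y_*$. The middle term is consequently $O(\varepsilon^4/p_0(y_*))=O(\varepsilon^2)$. ∎

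### Two reductions

Let $(P_0,\nu_0)$ denote the Gaussian model, so that $\nu_0=\mathcal N(0,\tau^2/2)$.

**Upper bounds.** For any set $E$ defining $d$, the set $\{\eta:(R,q+\eta)\in E\}$ is an interval. The reverse triangle inequality in $L^2(P)$ therefore gives $d(P*\nu,P*\nu_0)\le d(\nu,\nu_0)$. With probability tending to one the true pair is retained. In that event, (6) shows that every retained $P$ satisfies

$$
d(P*\nu_0,P_0*\nu_0)\le4\varepsilon_m\lesssim K^{-\alpha/2}.\tag{22}
$$

For the residual certificate, the same holds for the laws of $-Z$. To prove $\mathbb P(\widehat B\le C'\Lambda)\to1$, it suffices to show that the loss is at most $C'\Lambda$ with probability tending to one along every sequence of laws satisfying (22). The supremum defining $\widehat B$ is taken over a Borel family of laws, so it is universally measurable.

**Lower bounds.** Suppose alternative models have loss at least $C'\Lambda$ with probability tending to one. Validity forces $\widehat B\ge C'\Lambda$ with probability at least $1-\delta-o(1)$ under those models. If the squared Hellinger distance from the Gaussian model is $o(1/m)$ per observation, the two audits have total variation distance $o(1)$. The same conclusion then holds at the Gaussian model.

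Our alternatives keep the Gaussian anchor errors. Their difference is independent of their average and of $(R,q)$, so it contributes nothing to the Hellinger distance.

### Proof of Theorem 4

For the upper bound, fix $t>T(\alpha,1)$. Under (22), Theorem 3(a) applies to the law of $-Z/\sqrt v$. Since $\beta(\alpha,t)>1$, a union bound gives $\max_k|Z_k|\le t\sqrt v\Lambda$ with probability tending to one. Both bounds follow, because $\mathrm{Reg}\le\max_kZ_k-\min_kZ_k$.

For the lower bound, fix $0<t<T(\alpha,1)$ and choose $\alpha'>\alpha$ with $\beta(\alpha',t)<1$. Take the measure from Theorem 3(b) at $(\alpha',t)$ and average it with its reflection. By convexity, this does not increase $H^2$. Let $Z/\sqrt v$ have the resulting law, and set

$$
R=\varrho Z,\qquad q=-(1-\varrho)Z
$$

for a fixed $\varrho\in(0,1)$.

The squared Hellinger distance between residual observations is $\lesssim K^{-\alpha'}$, and hence is $o(1/m)$. Each tail of $Z$ beyond $\pm t\sqrt v\Lambda$ has probability much larger than $1/K$. With probability tending to one,

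$$
\mathrm{Over}=\max_kZ_k\ge t\sqrt v\Lambda,\qquad
\mathrm{Reg}=(1-\varrho)\big(\max_kZ_k-\min_kZ_k\big)\ge2(1-\varrho)t\sqrt v\Lambda .
$$

Let $t\uparrow T(\alpha,1)$ and $\varrho\downarrow0$. The threshold statement follows from (4). ∎

### Proof of Corollary 5

As $J\to\infty$, we have $e^\theta=\Theta(J)$, $r\to0$, and $\kappa=\theta+o(1)$, while $v\sigma^2=\tau^2/2$ is fixed. For $\alpha<2$, the first two lines of (7) give

$$
C_J^2\to
\begin{cases}
\frac{\tau^2}2\big(\sqrt\alpha-\sqrt{\alpha-1}\big)^2, & 1<\alpha\le4/3,\\[2pt]
\frac{\tau^2}4(2-\alpha), & 4/3\le\alpha<2.
\end{cases}
$$

For $\alpha\ge2$, the third line applies for all large $J$. Uniformly on $[0,\theta/2]$, the left side of (8) equals $\omega+(1+e^{-2\omega})/2+O(e^{-\theta})$. Hence $\omega=\theta/\alpha+O(1)$ and $T(\alpha,1)^2=\Theta(J^{2/\alpha}/\log J)$. Multiplying by $v_1/J$ completes the proof. ∎

### Proof of Theorem 6

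**Upper bounds.** Consider a sequence of laws $P$ satisfying (22). Define $(W,\zeta)$ from $(R,q)$ by the fixed linear relations (9); these variables need not be Gaussian or independent under $P$.

Fix an integer $n\ge2$. For $0\le i<n$, let $u_i=(i/n)^2$, and let $I$ be the ray $[i\Lambda/n,\infty)$ or its reflection. Then $\gamma(I)=K^{-u_i+o(1)}$. By (22), the finite measure

$$
\mu_I(\cdot)=\frac{P(W\in I,\ \zeta\in\cdot)}{\gamma(I)}
$$

satisfies $d(\mu_I*\gamma_\sigma,\gamma*\gamma_\sigma)\lesssim K^{-(\alpha-u_i)/2}$. Put $T_i=T(\alpha-u_i,1-u_i)$. Theorem 3(a) gives

$$
P\big(W\in I,\ |\zeta|\ge(T_i+1/n)\Lambda\big)=o(1/K).\tag{23}
$$

Applying (22) to events involving only $W$, and using $\alpha>1$, also gives

$$
K\,P\big(|W|\ge(1+1/n)\Lambda\big)\to0,\qquad K\,P\big(W\ge(1-1/n)\Lambda\big)\to\infty.\tag{24}
$$

Assign to each searched candidate the largest $i<n$ with $|W|\ge i\Lambda/n$. By (23) and (24), with probability tending to one every candidate satisfies $|W|\le(i+2)\Lambda/n$ and $|\zeta|\le(T_i+1/n)\Lambda$. Therefore

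$$
\max_kq_k\le\sigma_q\big(M(\alpha)+3/n\big)\Lambda .
$$

With probability tending to one, the selected candidate also has $|W/\Lambda-1|\le1/n$ and $|\zeta|/\Lambda\le T_{n-1}+1/n$. As $n\to\infty$, $T_{n-1}\to T(\alpha-1,0)=0$. Both upper bounds follow.

**Lower bounds.** For overstatement, use the Gaussian model itself as the alternative.

For regret, fix $u\in[0,1)$ and $0<t<T(\alpha-u,1-u)$. Choose $\alpha'>\alpha$ with $\beta(\alpha'-u,t)<1-u$, and take $\mu$ from Theorem 3(b) at $(\alpha'-u,t)$. Let $I=[\sqrt u\Lambda,\sqrt u\Lambda+1]$, so that $\gamma(I)=K^{-u+o(1)}$. Modify (9) only by giving $\zeta$ the conditional law $\mu$ when $W\in I$.

The squared Hellinger distance between complete records is

$$
\gamma(I)\,H^2(\mu*\gamma_\sigma,\gamma*\gamma_\sigma)\lesssim K^{-\alpha'},
$$

which is $o(1/m)$. The event $\{W\in I,\ \zeta\ge t\Lambda\}$ has probability much larger than $1/K$, so with probability tending to one some searched candidate realizes it.

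The selected candidate has $W/\Lambda\to1$ in probability. It therefore lies outside $I$ with probability tending to one, in which case its $\zeta$ is standard normal. Hence

$$
\mathrm{Reg}/\Lambda\ge\sigma_q\big(c\sqrt u+\sqrt{1-c^2}\,t-c\big)-o_{\mathbb P}(1).\tag{25}
$$

Taking the supremum over $t$ and $u$ proves the lower bound. The endpoint $u=1$ is covered by continuity.

**Thresholds.** If $\alpha\ge\kappa$, then $\alpha-u\ge\kappa(1-u)$ for all $u\in[0,1]$, since $\kappa>1$. By (4),

$$
M(\alpha)=\max_u\big\{c\sqrt u+\sqrt{1-c^2}\sqrt{1-u}\big\}=1.
$$

If $\alpha<c^2+(1-c^2)\kappa$, then (4) is strict at $u=c^2$, and $M(\alpha)>1$. ∎

### Proof of Corollary 7

Put $u=c^2$. By (4), we can choose $t$ with $\sqrt{1-c^2}<t<T(\alpha,1-u)$. Choose $\alpha'>\alpha$ with $\beta(\alpha',t)<1-u$. Use the preceding alternative, now with $\mu$ from Theorem 3(b) at $(\alpha',t)$. Inequality (25) still holds, and its constant exceeds $\sigma_q(1-c)$.

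Reveal all scores and the auditor's random seed, which have the same law in both models. Given this information and all earlier labels, the law of a new candidate's labels depends only on its own score. Its Hellinger affinity between the two models is at least $1-K^{-\alpha'+o(1)}$. Integrating out the labels in reverse order bounds the affinity of the full transcripts below by

$$
\big(1-K^{-\alpha'+o(1)}\big)^m\to1.
$$

Their total variation distance thus tends to zero, and the lower-bound reduction applies. ∎
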